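# Two Ratios Suffice: Batch Selection for Steering Overparameterized Sigmoid Networks on Generic Data with Conflicting Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair batch selection changes only how often each (label, sensitive group) cell is sampled. We prove that this small interface can control an entire network. We consider bias-free sigmoid networks of any depth and width at least $3n$, trained on $n$ generic inputs in dimension $d\ge3$. Of these inputs, $d+4$ occur in all four cells with generic frequencies, and the rest may have any labels and groups. The loss is cross-entropy, with generic label smoothing if some input has only one label. From almost any global minimizer with full-rank features, slowly varying **two sampling ratios** in an arbitrarily small range moves gradient flow arbitrarily close to any other such minimizer. All training predictions stay almost constant along the way. With two additional single-label phases, training can approximate, on a given test distribution off the lines through the training inputs, any network with $3n$ fewer neurons per layer. We also treat arbitrary analytic architectures, at all but finitely many output scales, when every input occurs in all cells with generic frequencies. The results carry over to SGD with small enough steps. They are existence results and do not bound the length of the schedule.

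## 1 Introduction

Group fairness is often obtained by changing the training objective, for example with constraints (Zafar et al., 2017) or an adversary (Zhang et al., 2018). FairBatch (Roh et al., 2021) leaves the loss and the optimizer alone. It divides the data into cells by label and sensitive attribute, and adjusts their sampling ratios during one training run. How much power is given up by doing only this?

There are two reasons to expect that a great deal is given up. First, the analysis of FairBatch attaches one model $w^\star_\lambda$ to each weight vector $\lambda$, so a few ratios appear to select from a family with a few parameters. Second, for overparameterized linear models and very wide networks in the kernel regime, even time-varying per-example weights lead to essentially the same model as ordinary training (Zhai et al., 2023).

We show that both expectations can fail completely at finite width, once some inputs carry conflicting labels. When the ratios travel around a closed loop, the training predictions return to their starting values, but the parameters need not. These leftover displacements can be combined to reach a neighborhood of any full-rank minimizer.

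Theorem 1 proves this for bias-free sigmoid networks of any depth and width at least $3n$, from almost every full-rank minimizer. It assumes generic inputs, $d+4$ of which occur in all cells with generic frequencies. The number of controls is two, however large the data set and the network are. The sampler never chooses an individual example or changes a label.

Theorem 2 adds a phase on positive examples and a phase on negative examples. Under the same assumptions, the final model can then imitate any slightly narrower network, and so match its test accuracy and fairness. Theorem 3 concerns any analytic architecture whose inputs all occur in every cell with generic frequencies. At all but finitely many output scales, two ratios control each connected set of minimizers that per-example gradient updates could reach.

Section 2 defines the problem, Sections 3 and 4 state the results, and Section 5 discusses earlier work. The appendix contains the proofs.

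## 2 Bilevel Optimization with Many Inner Solutions

**Preliminaries** The training distribution has distinct inputs $x_1,\dots,x_n\in\mathbb R^d$. Input $x_i$ occurs with label $y\in\{0,1\}$ and sensitive attribute $z\in\{0,1\}$ with mass $P_{i,yz}\ge0$, and its total mass is positive. We call it *ambiguous* if all four masses are positive. The model sees only $x$. Its logit is $g(x;w)$ with $w\in\mathbb R^p$, and we write $g_i(w)=g(x_i;w)$.

Let $\sigma(h)=1/(1+e^{-h})$. The loss is cross-entropy with smoothing level $\rho\in[0,\frac12)$:
$$\ell(h,y)=\log(1+e^h)-\big(\rho+(1-2\rho)y\big)h .$$
We allow $\rho=0$ only if every input occurs with both labels, so optimal logits are always finite. Put $M=\log\frac{1-\rho}{\rho}\in(0,\infty]$.

Oversampling cell $(y,z)$ by a factor $\lambda_{yz}\ge 0$ gives the objective and gradient flow
$$L_\lambda(w)=\frac{\sum_{i,y,z}\lambda_{yz}P_{i,yz}\,\ell(g_i(w),y)}{\sum_{i,y,z}\lambda_{yz}P_{i,yz}},\qquad \dot w=-\nabla L_{\lambda(\tau)}(w).\tag{1}$$
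A *schedule* is a piecewise Lipschitz function $\lambda(\tau)$ on a bounded time interval.

**Problem Definition** We use one group ratio for each label, as FairBatch does for equalized odds:
$$\lambda_{11}=1+s,\qquad \lambda_{01}=1+t,\qquad \lambda_{10}=\lambda_{00}=1,\qquad |s|,|t|<1.$$
Let $h_i(s,t)$ be the logit at $x_i$ that minimizes the weighted loss. It is analytic in $(s,t)$. For an ambiguous input,
$$h_i(s,t)=\phi\big(\eta_i+\log(1+s\beta_i)-\log(1+t\gamma_i)\big).\tag{2}$$
Here $\eta_i$ is the log-odds of $y=1$ given $x_i$, and
$$\beta_i=\Pr(z=1\mid x_i,y=1),\qquad \gamma_i=\Pr(z=1\mid x_i,y=0).$$
The function $\phi:\mathbb R\to(-M,M)$ is defined by $\sigma(\phi(\eta))=\rho+(1-2\rho)\sigma(\eta)$.

In an overparameterized model, the equations $g_i(w)=h_i(0,0)$ have many solutions. We ask whether the history of $(s,t)$ can choose among them.

**Definition 1.** A manifold $\mathcal M$ of such minimizers is *steerable* if it has a relatively closed null subset $\mathcal Z$ with the following property. For all $w_0\in\mathcal M\setminus\mathcal Z$, $w_1\in\mathcal M$ and $\varepsilon>0$, there is a continuous two-ratio schedule such that:

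1. it starts and ends at $(0,0)$, and $|s|,|t|<\varepsilon$ throughout;
2. the flow (1) from $w_0$ ends within $\varepsilon$ of $w_1$;
3. every training logit stays within $\varepsilon$ of its initial value.

## 3 Steering with Two Ratios

### 3.1 Exact Gradient Flow

Suppose the Jacobian $J$ of $(g_1,\dots,g_n)$ has rank $n$. Let $E_1,\dots,E_n$ be the columns of $J^\top(JJ^\top)^{-1}$. The vector field $E_i$ raises $g_i$ at unit speed and fixes the other training logits. The *lift* of a path $(s,t)$ is the solution of
$$dw=\sum_{i=1}^nE_i(w)\,dh_i(s,t).\tag{3}$$

**Lemma 1.** *Take a Lipschitz path $(s,t)$ on $[0,1]$. Suppose its lift starts at optimal logits and stays where $J$ has rank $n$. If the path is run over a time interval of length $\Lambda$, then as $\Lambda\to\infty$ the flow (1) from the same point stays within $O(1/\Lambda)$ of the lift.*

Now consider the network
$$g(x;w)=a^\top\sigma\big(W_D\cdots\sigma(W_1x)\big)\tag{4}$$
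with $D\ge1$ hidden layers of width $m$, all of whose weights are trained. Let $\Phi\in\mathbb R^{n\times m}$ contain the outputs of the last hidden layer on the training inputs. Let $\mathcal M$ be the set of global minimizers of the unweighted loss at which $\Phi$ has rank $n$.

**Theorem 1.** *Let $d\ge3$, $r=d+4$, $n\ge r$ and $m\ge3n$. Fix any masses for the inputs $x_{r+1},\dots,x_n$. Fix a permitted smoothing level $\rho$ outside a countable subset of $(0,\frac12)$ that depends only on $d$. Then, for Lebesgue-almost all inputs $(x_1,\dots,x_n)$ and almost all positive masses of $x_1,\dots,x_r$, the set $\mathcal M$ is a connected manifold of dimension $p-n$ and is steerable.*

The mechanism is visible in (2). Each ambiguous input responds to $s$ through a different function $\log(1+s\beta_i)$. Iterated integrals of these responses are linearly independent, so a complicated enough loop can address the inputs separately. This gives local control where the output weights are large. We then use projective geometry in $(\beta,\gamma)$ to show that local control fails only in codimension two. Such a set cannot separate $w_0$ from $w_1$.

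Three ingredients cannot simply be dropped. If only $s$ varies, every closed path has a closed lift, so one slowly varying ratio has no lasting effect in the limit. If no input has conflicting labels, every minimizer is stationary for every batch. If $g$ is linear in $w$, the fields $E_i$ are constant and all lifts of closed paths are closed.

### 3.2 Approximation by Mini-Batch SGD

Fix a schedule and a batch size. At step $k$, SGD with step size $\alpha$ samples its batch independently from the distribution weighted by $\lambda(k\alpha)$. Near the trajectory of (1), gradients are bounded and Lipschitz. The accumulated noise is a martingale with variance $O(\alpha)$, and the discretization error is $O(\alpha)$. By the inequalities of Doob and Gronwall, SGD converges to (1) uniformly in probability as $\alpha\to0$. Hence our conclusions hold for SGD with probability at least $1-\varepsilon$ when $\alpha$ is small enough.

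By continuity, the same schedule and starting point also work for all sufficiently close masses. These include, with high probability, the empirical frequencies of a large enough sample from $P$.

## 4 Extensions to Other Targets and Architectures

**Arbitrary Targets** A fair model need not minimize any weighted loss. We can still reach it by first steering to a minimizer at which each training logit has its own prescribed learning speed.

**Theorem 2.** *Assume the setting of Theorem 1, with data for which its conclusion holds and pairwise linearly independent inputs. Let $w_0\in\mathcal M\setminus\mathcal Z$ and $\varepsilon>0$. Let $g^\star$ be any network (4) of depth $D$ and width $m-3n$. Let $\mu$ be a probability distribution on $\mathbb R^d$ with no mass on the lines $\mathbb Rx_i$. There is a schedule made of a two-ratio phase with $|s|,|t|<\varepsilon$, a phase on positive examples only, and a phase on negative examples only, whose final network $\hat g$ satisfies:*

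1. *$\mu\{x:|\hat g(x)-g^\star(x)|>\varepsilon\}<\varepsilon$;*
2. *$|\hat g(x_i)-g^\star(x_i)|<\varepsilon$ whenever $x_i$ occurs with both labels and $|g^\star(x_i)|<M$;*
3. *$|\hat g(x_i)-h_i(0,0)|<\varepsilon$ whenever $x_i$ occurs with only one label.*

Suppose $\mu$ is the input marginal of a test distribution with four nonempty cells, and $\mu\{g^\star=0\}=0$. Then the classifiers given by the signs of $\hat g$ and $g^\star$ can be made to disagree with arbitrarily small probability. Their accuracies are therefore arbitrarily close, and so are their violations of equal opportunity, equalized odds (Hardt et al., 2016) and demographic parity. This holds whichever method produced $g^\star$, and also when $g^\star$ is deliberately unfair.

**Arbitrary Architectures** Now let $g$ be any model that is real analytic in $w$. Within the open set where $J$ has rank $n$, an *orbit* is the set of points reachable from a given point by following the fields $\pm\nabla g_i$. While this rank condition holds, gradient flow stays in one orbit under any per-example reweighting, relabeling, or penalty on the training logits.

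**Theorem 3.** *Let $n\ge2$ and $\rho=0$. Fix any analytic model, any distinct inputs and an orbit $\mathcal O$. Use the logits $g/\kappa$. For all but finitely many $\kappa>0$, and almost all positive masses $(P_{i,yz})$, every connected component of $\{w\in\mathcal O:g_i(w)/\kappa=h_i(0,0)\text{ for all }i\}$ is steerable.*

Components are taken in the manifold topology of $\mathcal O$.

## 5 Related Work

**Reweighting** Roh et al. (2021) prove quasi-convexity of the outer objective for one ratio, treating the inner solution as a function of that ratio. Byrd & Lipton (2019) observe that importance weights lose their effect during training, and Zhai et al. (2023) prove related results for dynamic weights. Their setting has one label per input and linear or nearly linear models, so it is consistent with ours. Vicol et al. (2022) show that warm-started inner solutions can store much information about a low-dimensional outer trajectory. Theorem 1 gives a setting in which that trajectory can select the inner solution freely.

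**Batch Order** Shumailov et al. (2021) demonstrate attacks that reorder individual examples. Ruiz-Garcia et al. (2021) study oscillating class weights experimentally. Rukhovich et al. (2025) use a Lie bracket to predict the local effect of changing a domain schedule. Lie algebras of gradient fields also describe implicit bias and conservation laws (Li et al., 2022; Marcotte et al., 2023). The closest reachability result we know is in Appendix R of arXiv:2612.47272. It is local and gives each example its own weight. Our results are global and use two group-level controls.

**Geometric Control** Equation (3) is pseudoinverse control, whose drift along loops is well known in robotics (Shamir & Yomdin, 1988). Separating many systems under a common input by brackets and Vandermonde arguments comes from ensemble control (Li & Khaneja, 2009). We also use iterated integrals (Chen, 1977), and ideas from the study of network identifiability (Sussmann, 1992; Fefferman, 1994) and connected level sets (Nguyen, 2019).

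## 6 Conclusion

For overparameterized sigmoid networks on generic data with enough ambiguous inputs, two sampling ratios can choose among essentially all full-rank minimizers. Limits proved for fixed weights therefore need not apply to a single run with changing weights. Also, nearly constant ratios and nearly constant training metrics do not by themselves certify fairness on unseen inputs.

Our schedules depend on the data, the starting point and the target. We do not bound their length or the required step size, and we do not claim that the update rule of FairBatch finds them. Efficient schedules, weight decay and nonanalytic activations remain open.

## References

A. Agrachev and Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

J. Byrd and Z. Lipton. What is the effect of importance weighting in deep learning? *ICML*, 2019.

K.-T. Chen. Iterated path integrals. *Bull. Amer. Math. Soc.*, 83, 1977.

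C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 10, 1994.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

J.-S. Li and N. Khaneja. Ensemble control of Bloch equations. *IEEE Trans. Automat. Control*, 54, 2009.

Z. Li, T. Wang, J. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS*, 2022.

Lost in discretization: Which conservation laws survive gradient steps? arXiv:2612.47272.

S. Marcotte, R. Gribonval, and G. Peyré. Abide by the law and follow the flow: Conservation laws for gradient flows. *NeurIPS*, 2023.

Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

Y. Roh, K. Lee, S. E. Whang, and C. Suh. FairBatch: Batch selection for model fairness. *ICLR*, 2021.

M. Ruiz-Garcia, G. Zhang, S. Schoenholz, and A. Liu. Tilting the playing field: Dynamical loss functions for machine learning. *ICML*, 2021.

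A. Rukhovich, A. Podolskiy, and I. Piontkovskaya. Commute your domains: Trajectory optimality criterion for multi-domain learning. arXiv:2501.15556, 2025.

T. Shamir and Y. Yomdin. Repeatability of redundant manipulators: Mathematical solution of the problem. *IEEE Trans. Automat. Control*, 33, 1988.

I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 1992.

P. Vicol, J. Lorraine, F. Pedregosa, D. Duvenaud, and R. Grosse. On implicit bias in overparameterized bilevel optimization. *ICML*, 2022.

M. B. Zafar, I. Valera, M. Gomez-Rodriguez, and K. Gummadi. Fairness constraints: Mechanisms for fair classification. *AISTATS*, 2017.

R. Zhai, C. Dan, Z. Kolter, and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.

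B. H. Zhang, B. Lemoine, and M. Mitchell. Mitigating unwanted biases with adversarial learning. *AIES*, 2018.

## A Appendix

Appendix A.1 proves Lemma 1. Appendices A.2 and A.3 develop a criterion for steerability and prove Theorem 3. Appendices A.4 and A.5 prove Theorem 1, and Appendix A.6 proves Theorem 2. We use three standard facts.

**(F1) Analytic sets.** The common zero set of a family of real analytic functions is a countable union of connected analytic submanifolds. On a connected manifold it is null unless all the functions vanish identically. A closed countable union of submanifolds of codimension at least two does not disconnect a connected manifold. A *hypersurface* means any nonempty analytic submanifold of codimension one.

**(F2) Orbits** (Agrachev & Sachkov, 2004, Chapter 5). If vector fields and their iterated brackets span every tangent space of a connected manifold, any two points are joined by finitely many forward or backward flow segments (Chow–Rashevskii). Every orbit of analytic fields is a connected immersed analytic manifold whose tangent spaces are spanned by the fields and their brackets (Nagano).

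**(F3) Resultants.** Suppose a family of real homogeneous polynomials in $(\zeta_1,\zeta_2)$ has no common zero in $\mathbb C^2\setminus\{0\}$. Then there is a polynomial $\operatorname{Res}$ in finitely many of their coefficients that is nonzero for this family and vanishes for every family of the same degrees that has such a zero. Indeed, the Nullstellensatz expresses $\zeta_1^k$ and $\zeta_2^k$ as homogeneous combinations of the polynomials. Freeze the multipliers and take the resultant of the two combinations.

### A.1 Proof of Lemma 1

Use the time scale $[0,1]$, so that $w'=-\Lambda\nabla L_\lambda$. Work until the flow leaves a compact neighborhood of the lift on which $JJ^\top$ is uniformly positive definite.

Let $\mathcal E$ be the excess of $L_\lambda(w)$ over its value at optimal logits. Both $\mathcal E$ and $\|\nabla L_\lambda\|^2$ are comparable to $\sum_i(g_i-h_i)^2$. The time derivative of $\mathcal E$ at fixed $w$ is $O(\sqrt{\mathcal E})$. Thus
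$$\mathcal E'\le-c\Lambda\mathcal E+C\sqrt{\mathcal E},\qquad \mathcal E(0)=0.$$
It follows that $g_i-h_i=O(1/\Lambda)$ and $w'=O(1)$.

Since $w'$ lies in the span of the $\nabla g_i$,
$$w'=\sum_iE_i(w)h_i'+\sum_iE_i(w)(g_i-h_i)'.$$
Integration by parts bounds the integral of the last sum by $O(1/\Lambda)$. Gronwall's inequality gives the claim. In particular, the flow never leaves the neighborhood when $\Lambda$ is large. ∎

### A.2 The Brackets Generated by Two Ratios

Let $x_1,\dots,x_r$ be ambiguous, with $r\ge2$. Define
$$\chi(h)=\frac{(\sigma(h)-\rho)(1-\rho-\sigma(h))}{(1-2\rho)\,\sigma'(h)}.$$
Then $\chi(\phi(\eta))=\phi'(\eta)>0$. The function $\chi$ is rational in $e^h$, and $\chi\equiv1$ when $\rho=0$.

Let $\mathfrak f$ be the complex free Lie algebra on $\mathsf e_1,\dots,\mathsf e_r$, graded by length. For variables $\zeta=(\beta,\gamma)\in\mathbb C^{2r}$ and $h\in\mathbb R^r$, put
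$$A=\sum_i\beta_i\chi(h_i)\mathsf e_i,\qquad \mathcal D_S=\operatorname{ad}A+\sum_i\big(\beta_i\chi(h_i)\partial_{h_i}-\beta_i^2\partial_{\beta_i}\big),$$
$$B=-\sum_i\gamma_i\chi(h_i)\mathsf e_i,\qquad \mathcal D_T=\operatorname{ad}B-\sum_i\big(\gamma_i\chi(h_i)\partial_{h_i}+\gamma_i^2\partial_{\gamma_i}\big).$$
Let $\mathcal R$ be the set of functions $R(\zeta,h)$ obtained by applying words in $\mathcal D_S,\mathcal D_T$ to $[A,B]$. Each takes values in $\mathfrak f_{\ge2}$ and is a homogeneous polynomial in $\zeta$.

Fix a two-dimensional subspace $H\subset\mathbb R^{2r}$ on which the linear forms $\beta_i$, $\gamma_i$, $\beta_i-\beta_k$ and $\gamma_i-\gamma_k$ ($i<k$) are pairwise linearly independent. A generic subspace has this property. At a nonzero point of the complexification $H_{\mathbb C}$, at most one of these forms vanishes.

**Lemma 2.** *For $\rho=0$, and for all but countably many $\rho\in(0,\frac12)$, the following holds. For every $l\ge2$ and every nonzero $\zeta\in H_{\mathbb C}$, the elements $R(\zeta,0)$, $R\in\mathcal R$, span $\mathfrak f_{\ge2}/\mathfrak f_{>l}$.*

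*Proof.* First let $\rho=0$ and work modulo $\mathfrak f_{>l}$. By symmetry, assume that the $\gamma_k$ are distinct and nonzero and that the $\beta_i$ take at least $r-1$ distinct nonzero values. Set
$$A(s)=\sum_i\frac{\beta_i\mathsf e_i}{1+s\beta_i},\qquad B(t)=-\sum_k\frac{\gamma_k\mathsf e_k}{1+t\gamma_k}.$$
Under this substitution, $\mathcal D_S=\partial_s+\operatorname{ad}A(s)$ and $\mathcal D_T=\partial_t+\operatorname{ad}B(t)$. Define linear operators by
$$\Gamma'(s)=\Gamma(s)\operatorname{ad}A(s),\qquad \Delta'(t)=\Delta(t)\operatorname{ad}B(t),\qquad \Gamma(0)=\Delta(0)=\mathrm{id}.$$

Suppose a linear functional $\xi$ kills every $R(\zeta,0)$. The derivatives at the origin of
$$F(s,t)=\xi\big(\Gamma(s)\Delta(t)[A(s),B(t)]\big)$$
are values of $\xi$ on such elements, so $F=0$ near the origin. Expanding $\Delta$ and integrating in $t$ gives the finite sum
$$0=\sum_{j\ge1}\sum_{k_1,\dots,k_j}(-1)^jI_{k_1\dots k_j}(t)\;\xi\big(\Gamma(s)\operatorname{ad}\mathsf e_{k_1}\cdots\operatorname{ad}\mathsf e_{k_{j-1}}[A(s),\mathsf e_{k_j}]\big).$$
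Here $I_\emptyset=1$ and $I_{k_1\dots k_j}(t)=\int_0^tI_{k_1\dots k_{j-1}}(u)\,d\log(1+u\gamma_{k_j})$.

These iterated integrals are linearly independent over $\mathbb C$, by the following classical argument. Continuation around a simple loop enclosing only the pole $-1/\gamma_k$ changes $I_{k_1\dots k_j}$ by $2\pi\sqrt{-1}\,\mathbf 1[k_1=k]\,I_{k_2\dots k_j}$ plus still shorter integrals. So a nontrivial relation of maximal length $j$ yields one of maximal length $j-1$. This is impossible at length zero.

Hence $\xi\circ\Gamma(s)$ kills the ideal generated by the elements $[A(s),\mathsf e_k]$. The operator $\Gamma(s)$ maps every ideal onto itself, so $\xi$ kills this ideal too. As $s$ varies, the $A(s)$ span a subspace of $\mathfrak f_1$ of codimension at most one. These ideals therefore sum to an ideal containing every $[\mathsf e_i,\mathsf e_k]$, namely $\mathfrak f_{\ge2}$. This proves the case $\rho=0$.

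For fixed $l$, apply (F3) to the minors expressing the spanning property on $H$. The resultant is analytic in $\rho\in(-\frac12,\frac12)$ and nonzero at $0$, so it has countably many zeros. Take the union over $l$. ∎

From now on $\rho$ is as in Lemma 2. Let $\operatorname{ev}_w$ substitute $E_i$ for $\mathsf e_i$ and evaluate the resulting field at $w$. Call $w$ *$q$-rich* if, for every nonzero $\zeta\in H_{\mathbb C}$, the vectors $\operatorname{ev}_wR(\zeta,0)$ span at least $q$ complex dimensions.

**Lemma 3.** *Consider a family of models indexed by $\kappa\to0$. Suppose that, in suitable coordinates around a base point, $E_i/\kappa\to\hat E_i$ in $C^\infty$ for $i\le r$. If the brackets of length at least two of the $\hat E_i$ span at least $q$ dimensions at that point, then it is $q$-rich for small $\kappa$.*

*Proof.* Choose $q$ Lie monomials, with lengths between $2$ and some $l$, whose values on the $\hat E_i$ are independent. By Lemma 2, each of them, plus a remainder in $\mathfrak f_{>l}$, is a combination of the $R(\zeta,0)$. By compactness of the unit sphere of $H_{\mathbb C}$, one finite subset of $\mathcal R$ and uniformly bounded coefficients suffice for all unit $\zeta$.

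Evaluate the combination for a monomial of length $k$ and divide by $\kappa^k$. The remainder contributes $O(\kappa^{l+1-k})$. So the resulting $q$ vectors converge to independent vectors, uniformly in $\zeta$. ∎

### A.3 From Local to Global Control, and Proof of Theorem 3

The inputs with $k>r$ enter through the fields
$$S_0=\partial_s+\sum_{k>r}(\partial_sh_k)E_k,\qquad T_0=\partial_t+\sum_{k>r}(\partial_th_k)E_k.$$
Let $\mathcal N$ be a connected immersed analytic manifold of triples $(w,s,t)$ with $|s|,|t|<1$. Assume that on $\mathcal N$ the Jacobian has rank $n$, that $|g_i|<M$ for $i\le r$, and that $g_k=h_k(s,t)$ for $k>r$. Assume also that $S_0,T_0,E_1,\dots,E_r$ are tangent to $\mathcal N$. Put $q=\dim\mathcal N-r-2$ and $g_{\le r}=(g_1,\dots,g_r)$.

**Proposition 1.** *Suppose that:*

*(i) at a dense set of points of $\mathcal N$, the vectors $\operatorname{ev}_wR(\zeta,g_{\le r}(w))$ span $q$ dimensions for every nonzero $\zeta\in H_{\mathbb C}$;*

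*(ii) no hypersurface of $\mathcal N$ is tangent to all of $S_0,T_0,E_1,\dots,E_r$.*

*Then, for almost all $(\eta,\beta,\gamma)\in\mathbb R^r\times(0,1)^{2r}$, every component of $\{w:(w,0,0)\in\mathcal N,\ g_i(w)=h_i(0,0)\text{ for all }i\}$ is steerable.*

*Proof.* The case $q=0$ is trivial. On $\mathcal N\times\mathbb R^{2r}$, with extra coordinates $(\bar\beta,\bar\gamma)$, define
$$S=S_0+\sum_{i\le r}\big(\bar\beta_i\chi(g_i)E_i-\bar\beta_i^2\partial_{\bar\beta_i}\big),\qquad T=T_0-\sum_{i\le r}\big(\bar\gamma_i\chi(g_i)E_i+\bar\gamma_i^2\partial_{\bar\gamma_i}\big).$$
The submersion $(s,t,g_{\le r},\bar\beta,\bar\gamma)$ sends these to commuting fields. Their brackets of length at least two are therefore tangent to its $q$-dimensional fibers. Let $\mathcal B$ be the closed analytic set where these brackets span fewer than $q$ dimensions.

The flows of $S$ and $T$ preserve $\mathcal B$. To see this, pull a bracket back along either flow. At a fixed point, the result is analytic in the flow time, and its Taylor coefficients are again brackets. So the dimension of the span is constant along the flow.

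*Step 1: $\mathcal B$ has codimension at least two.* A bracket of length $l$ is a polynomial in $(\bar\beta,\bar\gamma)$ of degree at most $l$. Its degree-$l$ part is the same bracket of $S-S_0$ and $T-T_0$. For the right-nested brackets, which span all the others, these parts are the vectors $\operatorname{ev}_wR((\bar\beta,\bar\gamma),g_{\le r}(w))$.

Fix a point of $\mathcal N$ as in (i). Suppose the fiber of $\mathcal B$ over it contains a hypersurface of $\mathbb R^{2r}$. Then all $q\times q$ minors of the brackets have a common nonconstant polynomial factor. The leading homogeneous part of that factor divides the corresponding minors of the vectors $\operatorname{ev}_wR$. It has a nonzero root in the complex plane $H_{\mathbb C}$, contradicting (i).

These base points are dense. Hence $\mathcal B$ has empty interior, and no hypersurface $\Sigma\subset\mathcal B$ projects submersively to $\mathcal N$ at any point. Such a $\Sigma$ must then be tangent to every $\partial_{\bar\beta_i}$ and $\partial_{\bar\gamma_i}$. Locally it is the product of a hypersurface $\Sigma_0\subset\mathcal N$ with an open subset of $\mathbb R^{2r}$.

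Both $S$ and $T$ are tangent to $\Sigma$, since otherwise their flows would fill an open subset of $\mathcal B$. Varying $(\bar\beta,\bar\gamma)$ shows that $S_0,T_0,E_1,\dots,E_r$ are tangent to $\Sigma_0$. This contradicts (ii). Step 1 now follows from (F1).

*Step 2: fixing the data.* On the open set where all $s\bar\beta_i<1$ and $t\bar\gamma_i<1$, consider the submersion given by
$$\beta_i=\frac{\bar\beta_i}{1-s\bar\beta_i},\qquad\gamma_i=\frac{\bar\gamma_i}{1-t\bar\gamma_i},\qquad\eta_i=\phi^{-1}(g_i)+\log\frac{1-s\bar\beta_i}{1-t\bar\gamma_i}.$$
Each fiber $Q$ has dimension $q+2$. By (2), all logits on $Q$ are optimal for the data $(\eta,\beta,\gamma)$. The fields $S,T$ are tangent to $Q$, and their flows are the lifts (3) of the two coordinate directions.

Apply Sard's theorem to each of the countably many submanifolds making up $\mathcal B$. For almost all data, $\mathcal B\cap Q$ has codimension at least two in $Q$.

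Let $\mathcal M_0$ be a component of $Q\cap\{s=t=0\}$, and put $\mathcal Z=\mathcal M_0\cap\mathcal B$. This analytic subset is null. Otherwise it would be all of $\mathcal M_0$, and the two flows would fill an open subset of $Q$ with points of $\mathcal B$.

For any $\varepsilon'>0$, take the component of $Q\cap\{|s|,|t|<\varepsilon'\}$ that contains $\mathcal M_0$, and remove $\mathcal B$. The result is connected by (F1), and $S,T$ and their brackets span its tangent spaces. By (F2), any two points of $\mathcal M_0\setminus\mathcal Z$ are joined by the lift of a closed polygonal path in this square. Take $\varepsilon'$ small, use the density of $\mathcal M_0\setminus\mathcal Z$, and apply Lemma 1. ∎

**Proof of Theorem 3.** Take $r=n$ and $\mathcal N=\mathcal O\times(-1,1)^2$, so $q=\dim\mathcal O-n$. The $E_i$ and the $\nabla g_i$ differ by an invertible matrix of functions. Thus (F2) gives (ii).

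For the logits $g/\kappa$, the fields $E_i/\kappa$ do not depend on $\kappa$. By Lemma 3, any fixed $w\in\mathcal O$ is $q$-rich for small $\kappa$. The resultant from (F3) is polynomial in $\kappa$ and analytic in $w$. So, for all but finitely many $\kappa$, it is nonzero on a dense subset of $\mathcal O$. Since $\chi\equiv1$, this gives (i). ∎

### A.4 Two Properties of Sigmoid Networks

**Lemma 4.** *Take at most $n$ nonzero, pairwise linearly independent inputs, and let $m\ge3n$. Outside an analytic set of hidden weights of codimension at least two, their matrix of last-layer outputs has full row rank even after any one column is deleted.*

*Proof.* The functions $u\mapsto\sigma(u\cdot x_i)$ are linearly independent, since their meromorphic extensions have different polar hyperplanes. So each maximal minor of the first layer's output matrix is a nonzero analytic function of the weights of its neurons.

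Choose three minors on disjoint sets of neurons. The conclusion for this layer can fail only if two of them vanish, which has codimension at least two. When the conclusion holds, the inputs to the next layer are again pairwise independent. Continue by induction. ∎

Call a neuron *dead* if every path from it to the output contains a zero weight, and *live* otherwise.

**Lemma 5.** *Suppose the rows of each $W_l$ are linearly independent over $\mathbb Q$. If $\nu\cdot\nabla_wg(x;w)=0$ for all $x$, then $\nu$ is supported on the incoming weights of dead neurons.*

*Proof.* We first prove the following statement for any matrix $W$ with $\mathbb Q$-independent rows $u_j$ and any finite family of analytic functions $F_\alpha$ on $\mathbb R^m$:
$$\sum_\alpha x^\alpha F_\alpha(\sigma(Wx))\equiv0\quad\Longrightarrow\quad F_\alpha\equiv0\text{ for all }\alpha.\tag{5}$$
For almost every $x$, the numbers $u_j\cdot x$ are $\mathbb Q$-independent. Along the ray $Rx$, $R\to\infty$, each $F_\alpha(\sigma(RWx))$ is a convergent power series in the variables $e^{-R|u_j\cdot x|}$. Distinct monomials have distinct decay rates, and only finitely many rates lie below any bound. The slowest monomial present, taken with its highest power of $R$, cannot cancel. Therefore $\sum_{|\alpha|=k}x^\alpha F_\alpha\equiv0$ for each $k$. Varying $x$ gives (5).

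Let $\Psi_l(v)$ be the network output as a function of the outputs $v$ of layer $l$. We claim that
$$\sum_jc_jv_j(1-v_j)\,\partial_j\Psi_l(v)\equiv0\quad\Longrightarrow\quad c_j=0\text{ for every live }j.\tag{6}$$
For $l=D$ this holds because $\partial_j\Psi_D=a_j$. For $l<D$, write $\partial_j\Psi_l(v)=F_j(\sigma(W_{l+1}v))$, where
$$F_j(v')=\sum_k(W_{l+1})_{kj}\,v'_k(1-v'_k)\,\partial_k\Psi_{l+1}(v').$$
By (5), $c_jF_j\equiv0$. If $j$ is live, (6) for layer $l+1$ shows that $F_j\not\equiv0$. This proves (6).

Finally, let $\theta$ denote the weights above the first layer. With $v=\sigma(W_1x)$,
$$\nu\cdot\nabla_wg=\nu_\theta\cdot\nabla_\theta\Psi_1(v)+\sum_j(\nu_j\cdot x)\,v_j(1-v_j)\,\partial_j\Psi_1(v).$$
By (5) and (6), $\nu_j=0$ for live $j$, and $\nu_\theta\cdot\nabla_\theta\Psi_1\equiv0$. Induct on the depth, ending with the linear function $a^\top v$. ∎

### A.5 Proof of Theorem 1

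We may assume that the inputs are pairwise linearly independent. By Lemma 4 and (F1), the hidden weights with $\operatorname{rank}\Phi=n$ form a connected open set. The set $\mathcal M$ is an affine bundle over it, so it is connected and has dimension $p-n$. Likewise,
$$\mathcal N=\{(w,s,t):\operatorname{rank}\Phi=n,\ |g_i|<M\ (i\le r),\ g_k=h_k(s,t)\ (k>r)\}$$
is connected, because its fibers in $a$ are nonempty and convex. We verify Proposition 1 with $q=p-n$.

Let $\Pi$ be the orthogonal projection onto the common kernel of $dg_{r+1},\dots,dg_n$. Then
$$E_i=\sum_{l\le r}(K^{-1})_{li}\,\Pi\nabla g_l\quad(i\le r),\qquad K_{il}=\langle\Pi\nabla g_i,\Pi\nabla g_l\rangle.\tag{7}$$

**Lemma 6.** *There are inputs and weights with $\operatorname{rank}\Phi=n$ and $g_k=h_k(0,0)$ for $k>r$, such that:*

*(a) the weight vector is $(p-n)$-rich;*

*(b) the fields $\Pi\nabla g_1,\dots,\Pi\nabla g_{r-1}$ and their brackets span the range of $\Pi$ there.*

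*Proof.* Write $g(x;w)=\Psi(\sigma(Ux);\theta)$, where $U=W_1$ has rows $u_j$ and $\theta=(W_2,\dots,W_D,a)$.

*Step 1: an auxiliary network.* Choose affinely independent $x_1,\dots,x_{d+1}$ with $\|x_1\|=1$ and $c_i:=x_1\cdot x_i\in(0,1)$ for $2\le i\le d+1$. Put $c_1=1$ and $x_{d+2}=2x_1$. Choose $x_{d+3}$ and the $x_k$, $k>r$, nonzero and pairwise independent in $x_1^\perp$. This is possible since $d\ge3$.

The functions $u\mapsto\mathbf 1[u\cdot x_k>0]$, $k>r$, jump across different hyperplanes and are therefore independent. So there are $n$ rows $u_j$ off these hyperplanes for which the vectors $C_k=(\mathbf 1[u_j\cdot x_k>0])_j$ are independent. As in Lemma 4, complete them to a network of width $n$ whose last-layer outputs at the $C_k$ are independent. Take $a=0$.

Enlarge the width to $m$ by replacing each neuron with at least two copies and splitting each outgoing weight among the copies. Every splitting preserves the neuron values when the first-layer output is some $C_k$ or the all-ones vector $\mathbf 1$. Working down from the top layer, choose the splittings so that the derivative of the output with respect to every neuron is nonzero at all these points. This is possible because each such derivative is a nonconstant affine function of the current splitting.

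Now perturb the hidden weights, adjusting $a$ to keep $\Psi(C_k;\theta)=0$. We can arrange that all weights are nonzero, that each layer has $\mathbb Q$-independent rows, and that the nonzero numbers
$$f_{1j}=\delta_je^{-u_j\cdot x_1},\qquad \delta_j=\partial_j\Psi(\mathbf 1;\theta),$$
are distinct. If $D\ge2$, the matrices $\nabla_{W_2}\Psi(C_k;\theta)$ are independent, since each is a nonzero column times $C_k^\top$.

*Step 2: a limiting system.* Freeze $\theta$, and introduce a variable $b$ of the same dimension. Consider the fields
$$X_i=\nabla_Ug(x_i;U,\theta)\cdot\partial_U+\nabla_\theta g(x_i;U,\theta)\cdot\partial_b.$$
We show that $X_1,\dots,X_{d+3}$ and their brackets span all $p$ dimensions after $Rx_1$ is added to every row of $U$, for large $R$. This shift changes neither the $C_k$ nor $X_{d+3}$.

For $i\le d+1$, the expansion $\sigma(h)=1-e^{-h}+O(e^{-2h})$ gives the $C^\infty$ limit
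$$e^{Rc_i}(X_{d+2}-X_i)\longrightarrow F_i=\sum_jf_{ij}G_{ij}$$
in the unshifted coordinates, where
$$f_{ij}=\delta_je^{-u_j\cdot x_i},\qquad G_{ij}=-x_i\cdot\partial_{u_j}+\delta_j^{-1}\nabla_\theta\delta_j\cdot\partial_b.$$
The $G_{ij}$ are constant fields, $G_{ij}f_{lj}=(x_i\cdot x_l)f_{lj}$, and terms with different $j$ commute. For $2\le i\le d+1$, $c=c_i$ and $k\ge1$, induction gives
$$(\operatorname{ad}F_1)^kF_i=\Big(\prod_{l=0}^{k-2}(c+l)\Big)\sum_jf_{1j}^kf_{ij}\Big[(c+k-1)(G_{ij}-cG_{1j})+c(c-1)G_{1j}\Big].$$
The $2m$ sequences $(f_{1j}^k)_k$ and $(kf_{1j}^k)_k$ are linearly independent. So a covector that kills all these brackets kills every $G_{ij}$. By affine independence, the differences $G_{ij}-G_{1j}$ span all $U$-directions.

All brackets of the $F_i$ take values in the constant span of the $G_{ij}$, and finitely many form a basis of it near our point. Hence the coordinate fields $\partial_U$ are locally combinations of brackets with smooth coefficients.

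The smooth combinations of $X_{d+3}$, the $F_i$ and their brackets are closed under taking brackets. They therefore include
$$\nabla_\theta\Psi(\sigma(Ux_{d+3});\theta)\cdot\partial_b$$
and all its $U$-derivatives. A covector in the $b$-directions that kills all of these kills $\nabla_\theta\Psi(v;\theta)$ for every $v$, by analyticity and openness of $U\mapsto\sigma(Ux_{d+3})$. It is zero by Lemma 5 applied to $\Psi$.

Spanning is an open condition, so it holds for large finite $R$. Fix such an $R$ that keeps the rows $\mathbb Q$-independent. By Lemma 5, the gradients $\nabla_wg(x;w)$ span $\mathbb R^p$ as $x$ varies. We can therefore perturb $x_1,\dots,x_{r-1}$ and choose $x_r$ with two further properties. The vectors $\nabla_Ug(x_i)$, $i\le r$, are independent. The last-layer outputs at these inputs, together with those at the $C_k$, are also independent.

*Step 3: realizing the limit.* Use the inputs $x_i/\kappa$ for $i\le r$ and $x_k/\kappa^2$ for $k>r$. Parametrize the actual weights by $(U,b)$ as
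$$\kappa U,\qquad W_l+\kappa^2b_l\quad(l\ge2),\qquad a^\kappa+\kappa^3b_a.$$
For $k>r$, the first-layer output converges to $C_k$ exponentially in $1/\kappa$, with all derivatives. Thus $\operatorname{rank}\Phi=n$ for small $\kappa$. Since $\Psi(C_k;\theta)=0$, we can choose $a^\kappa=a/\kappa+O(1)$ so that $g_k=h_k(0,0)$ at the base point, where $b=0$.

In these coordinates, the Euclidean gradient fields have the $C^\infty$ limits
$$\kappa^3\nabla g_i\to X_i\quad(i\le r),\qquad\kappa^3\nabla g_k\to\nabla_\theta\Psi(C_k;\theta)\cdot\partial_b\quad(k>r).$$
If $D\ge2$, the inner products with $\nabla g_k$, multiplied by $\kappa^2$, converge to the inner products of the $(W_2,\dots,W_D)$-parts of $\nabla_\theta\Psi$. If $D=1$, they converge without rescaling to those of the $a$-parts. In both cases the limiting Gram matrix of the inputs $k>r$ is invertible, by Step 1. Therefore
$$\kappa^3\Pi\nabla g_i\to P_0X_i,$$
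where $P_0$ is a constant projection of the $b$-components with kernel of dimension $n-r$.

The coefficients of the $X_i$ do not depend on $b$, so $P_0$ commutes with taking brackets. Step 2 then gives (b).

Finally, $\kappa^4K$ converges to the invertible Gram matrix of the $\nabla_Ug(x_i)$. By (7), the fields $E_i/\kappa$ converge to an invertible recombination of the $P_0X_i$. These $r$ fields and their brackets span $p-n+r$ dimensions. So the brackets of length at least two span at least $p-n$, and Lemma 3 gives (a). ∎

Consider all pairs of inputs and weights with $\operatorname{rank}\Phi=n$ and $g_k=h_k(0,0)$ for $k>r$. They form a connected analytic manifold, by Lemma 4 and because parallel inputs have codimension $d-1\ge2$. By (F1) and (F3), properties (a) and (b) hold almost everywhere on it. So for almost all inputs there are weights with both properties.

**Condition (i).** Fix such inputs, and a rich weight vector $w^\circ$ satisfying these constraints. Fact (F3) gives an analytic function $\operatorname{Res}(w,h)$, nonzero at $(w^\circ,0)$. Wherever it is nonzero, the vectors $\operatorname{ev}_wR(\zeta,h)$ span $q$ dimensions for all nonzero $\zeta\in H_{\mathbb C}$.

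Freeze the hidden weights of $w^\circ$. Then $\operatorname{Res}$ is rational in $a$ and $e^{h_1},\dots,e^{h_r}$. On the affine space $\{a:g_k=h_k(0,0),\ k>r\}$, the functions $g_1,\dots,g_r$ are part of an affine coordinate system. Their exponentials are algebraically independent over the rational functions on this space.

Hence $\operatorname{Res}(w,g_{\le r}(w))$ does not vanish identically on that space, or on its open subset where all $|g_i|<M$, $i\le r$. Since $\mathcal N$ is connected, this function is nonzero on a dense subset of $\mathcal N$.

**Condition (ii).** Here we use the last ambiguous input $x_r$. Let $\mathcal N'$ consist of all $(w,s,t)$ for which the rows $k>r$ of $\Phi$ are independent and $g_k=h_k(s,t)$ for $k>r$. This is a connected manifold containing $\mathcal N$ as an open subset. Let $Y\subset\mathcal N'$ be the set where (b) fails. Neither $\mathcal N'$ nor $Y$ depends on $x_r$. For almost all choices of the other inputs, $Y$ is a proper analytic subset. Fix such a choice, and decompose $Y$ as in (F1).

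Suppose a hypersurface $\Sigma_0$ violates (ii). The fields $S_0,T_0$ and the range of $\Pi$ span the tangent space of $\mathcal N'$. So a nonzero conormal of $\Sigma_0$ is nonzero on the range of $\Pi$. By (7), it kills all $\Pi\nabla g_i$ and their brackets. Thus $\Sigma_0\subset Y$. By Baire's theorem, $\Sigma_0$ shares an open piece with one of the countably many connected hypersurfaces $Y_\alpha$ in the decomposition.

It suffices to treat each $Y_\alpha$ whose conormal is somewhere nonzero on the range of $\Pi$. We show that, for almost every $x_r$, the field $\Pi\nabla g_r$ is not tangent to any open piece of it. Represent the restricted conormal by a vector $\nu$ in the range of $\Pi$. Choose a point of $Y_\alpha$ at which:

- $\nu\ne0$;
- the rows of each $W_l$ are $\mathbb Q$-independent;
- the rows $k>r$ of $\Phi$ stay independent after any one column is deleted;
- every weight that vanishes at the point vanishes on all of $Y_\alpha$.

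The first and last conditions exclude proper analytic subsets of $Y_\alpha$. The other two exclude countably many sets of codimension at least two in $\mathcal N'$. So such a point exists.

Suppose that $\nu\cdot\nabla_wg(x;w)=0$ for all $x$. By Lemma 5, some neuron is dead. Take one in the highest layer that has any, and let $w_j$ be one of its outgoing weights. Then $w_j=0$, and $\nu_j=0$ by Lemma 5.

Since $w_j$ vanishes on $Y_\alpha$, the vector $\Pi\nabla w_j$ is a multiple of $\nu$. Its $j$th coordinate is $\|\Pi\nabla w_j\|^2$, so it is zero. But every single weight can be varied while keeping $g_{r+1},\dots,g_n$ fixed, by the third condition. This is a contradiction.

Thus $\nu\cdot\nabla_wg(x_r;w)\ne0$ for almost every $x_r$. By analyticity, $\Pi\nabla g_r$ is then not tangent to any open piece of $Y_\alpha$. A countable union of null sets is null, so (ii) holds for almost all inputs. Proposition 1 completes the proof. ∎

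### A.6 Proof of Theorem 2

We construct a point of $\mathcal M$ from which the last two phases give the desired network.

*Embedding the target.* Embed $g^\star$, leaving $3n$ spare neurons in each layer. In each hidden layer except the last, give one spare neuron the constant output $\frac12$, and let $d$ others carry an injective function of $x$. Let $\psi(x)$ be the input to the last hidden layer, with $\psi(x)=x$ if $D=1$. Then $\psi(x)\in\mathbb R\psi(x_i)$ only if $x\in\mathbb Rx_i$. By Fubini's theorem, there is $u_i\perp\psi(x_i)$ such that $u_i\cdot\psi(x)\ne0$ at every other training input and for $\mu$-almost every $x$.

For each $i$, use two spare neurons of the last layer. Give them incoming weights $\sqrt A\,u_i\pm\xi_i^\pm/A$ and outgoing weights $\pm Ac_i$, where $c_i>0$ and $A$ is large. For bounded $\xi_i^\pm$ and fixed $x$, their joint output is
$$c_i\,\sigma'\big(\sqrt A\,u_i\cdot\psi(x)\big)\,(\xi_i^++\xi_i^-)\cdot\psi(x)+O(1/A).\tag{8}$$
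As $A\to\infty$, this tends to zero at the other training inputs and $\mu$-almost everywhere.

Choose the initial $\xi_i^\pm$ so that the limiting logit at $x_i$ is $h_i(0,0)$. Give the remaining $n$ spare neurons an invertible output matrix on the training inputs. Outgoing weights of size $o(1)$ on these neurons make all training logits exactly optimal. This gives a point $w_A\in\mathcal M$.

*Fast dynamics.* Run (1) from $w_A$ for a time $O(A^{-2})$. The derivatives $\partial L_\lambda/\partial g_i$ have absolute value at most one, so the $\xi_i^\pm$ stay bounded. By cancellation within each pair, its derivative with respect to $\psi$ is $O(\sqrt A)$. So all weights other than the incoming weights of the pairs move by $O(A^{-3/2})$, and (8) remains valid.

In the rescaled time $A^2\tau$, the equations for $\xi_i^\pm$ converge, uniformly on bounded sets, to
$$(\xi_i^\pm)'=-\frac{c_i}{4}\,\frac{\partial L_\lambda}{\partial g_i}\,\psi(x_i).$$
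The limiting training logits therefore solve the decoupled equations
$$g_i'=-k_i\,\frac{\partial L_\lambda}{\partial g_i},\qquad k_i=\frac{c_i^2\|\psi(x_i)\|^2}{8}.$$
Each speed $k_i>0$ can be chosen freely. Meanwhile, the network converges to $g^\star$ $\mu$-almost everywhere.

*Choosing the speeds.* Train on positives for rescaled time $\Lambda$, and then on negatives for rescaled time $1$. The two equations are
$$g_i'=k_i\omega_i^+\big(1-\rho-\sigma(g_i)\big),\qquad g_i'=-k_i\omega_i^-\big(\sigma(g_i)-\rho\big),$$
where $\omega_i^\pm$ is the probability of $x_i$ given the label. The logit of an input with one label stays at its optimum in both phases.

Now consider the inputs with both labels and $|g^\star(x_i)|<M$. For a fixed speed $k_0$, the first phase ends near $M$ when $\Lambda$ is large, and the second lowers the logit by at most $k_0$. Choose $k_0$ small and then $\Lambda$ large, so that each of these final logits exceeds $g^\star(x_i)$ when $k_i=k_0$.

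With $\Lambda$ fixed, the final logit tends to $-M$ as $k_i\to\infty$. For $\rho>0$, this holds because $-M$ attracts the bounded interval $[-M,M]$ in the second phase. For $\rho=0$, the first phase raises $e^{g_i}$ by at most $k_i\Lambda$, so it ends at $g_i=O(\log k_i)$. The second phase then lowers $g_i-e^{-g_i}$ by $k_i\omega_i^-$.

By the intermediate value theorem, some $k_i$ gives the final value $g^\star(x_i)$. Choose the remaining speeds arbitrarily.

For large $A$, all three conclusions hold with $\varepsilon/2$ when the last two phases start at $w_A$. By continuity of the flow, they hold with $\varepsilon$ from a neighborhood of $w_A$. Theorem 1 supplies a two-ratio schedule from $w_0$ into that neighborhood. ∎
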